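\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title{Hurst index estimation on coarse grids for fractional stochastic differential equations with periodic drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic variations of a stochastic differential equation with periodic drift and additive fractional noise when the mesh $\Delta\asymp n^\beta$ grows with the number $n$ of observations. The usual estimator of the Hurst index $H$ then converges to $\max(H,\frac12)$. For every such drift and every $H\neq\frac12$ we determine exactly the exponents $\beta$ for which the variations and the estimator satisfy their central limit theorems. Below the critical exponent, an index $H<\frac12$ is recovered by a modified estimator.
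\end{abstract}

{\bf AMS Classification Numbers:} 60G22, 60H10, 60F05, 62M09.

\section{Introduction}

The Hurst index of a fractional Brownian motion (fBm) $B^H$ can be read off at any scale, because the process is self-similar. This is no longer clear in the presence of a force, as in the stochastic differential equation (SDE)
\begin{equation}\label{sde}
X_t=x+\int_0^t f(s,X_s)\,ds+\sigma B^H_t,\qquad t\ge0 .
\end{equation}
At small scales the noise prevails. Gairing, Imkeller, Shevchenko and Tudor \cite{GIST} considered $n$ observations with mesh $\Delta=n^{-\alpha}$, for $f$ and $\partial_xf$ bounded. They showed that the quadratic variations of $X$ along a filter obey the same central limit theorem (CLT) as those of the noise if $\alpha$ is large enough. For $H\ge\frac12$ their conditions are $\alpha\ge1$ and
\begin{equation}\label{gist}
\alpha>\frac1{4-4H},\qquad \alpha>\frac{2H-1}{2-2H}.
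\end{equation}
For the drift $\sin(x+t)$ they simulated an estimator $\hat H$ which involves neither $\Delta$ nor $\sigma$. It can therefore be computed from any equidistant record, including one whose spacing is long compared with the time scale of the drift. We ask what it measures in that case, and whether its CLT survives.

We answer this for all periodic drifts that depend on $x$, with $\Delta\asymp n^{\beta}$ and $\beta>0$. The estimator converges to $\max(H,\frac12)$. Thus an arbitrarily weak periodic force makes a rough noise look Brownian, while no periodic force can hide long memory. The CLTs of an fBm with index $\max(H,\frac12)$ hold if and only if $\beta$ exceeds the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & estimator & quadratic variations\\ \hline
$H<\frac12$ & $\frac1{2-4H}$ & $\frac1{2-4H}$\\
$\frac12<H\le\frac34$ & $\frac1{4H-2}$ & $\frac1{4H-2}$\\
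$H>\frac34$ and $v''(0)\neq0$ & $\frac1{4-4H}$ & $\frac{2H-1}{2-2H}$
\end{tabular}
\end{center}
Here $v(F)$ is the long-run velocity of the solution when a constant $F$ is added to the drift. We also find the thresholds when $v''(0)=0$.

In the last row both numbers of \eqref{gist} reappear, now for the exponent $\beta=-\alpha$ and as necessary conditions. The first comes from a bias. The second arises because the slow part of the noise acts as a force $F$ and modulates the amplitude $\sigma v'(F)$ of the solution. This modulation is common to all filters and cancels in $\hat H$.

Work on quadratic variations of fractional SDEs has concentrated on a vanishing mesh; see \cite{BL,KM,GIST,Yam,APS}. For $H=\frac12$, which we exclude, subsampled variations are known to estimate the homogenized diffusivity \cite{PS}. Periodic forces with fractional noise were simulated in \cite{AHZ}. The closest result we know is that of Alonso-Martin \cite{AM}, on subsampled variations of $\int_0^tg(Y_s)ds$ for a fractional Ornstein--Uhlenbeck process $Y$. He computes their bias and, for polynomial $g$, proves consistency and a non-central limit theorem under sufficient subsampling conditions.

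In that model the integrand is a given function of a Gaussian process. In \eqref{sde} it depends on the whole past through a nonlinear equation which is not contractive. The bounds on Malliavin derivatives used in \cite{GIST} grow exponentially in time, and the mixing rates given by the coupling of \cite{Hai} are not summable. We instead extract independent bridges from the noise and apply Nummelin's splitting \cite{Num} conditionally on the remainder. Our cumulant bound builds on Taqqu's diagram estimate \cite{Taq}. The idea of defining a rank through the response to a constant shift goes back to Ho and Hsing \cite{HH}.

Section~\ref{sec:prel} recalls the variations of fBm. Section~\ref{sec:sde} contains the limit theorems for the SDE and their proofs. Section~\ref{sec:est} treats the estimators, and Section~\ref{sec:ex} the example of \cite{GIST}. The Gaussian estimates are proved in the Appendix.

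\section{Preliminaries: Fractional Brownian motion and filters}\label{sec:prel}

Let $(B^H_t)_{t\in\R}$ be an fBm, and put $B^H(h)=\int h\,dB^H$ for step functions $h$ with compact support. Then
\begin{equation}\label{fbm}
\begin{aligned}
\Var B^H(h)&=C_H\int|\hat h(z)|^2|z|^{1-2H}dz,\\
\Cov(B^H(h),B^H(h'))&=H(2H-1)\iint h(s)h'(t)|t-s|^{2H-2}ds\,dt,
\end{aligned}
\end{equation}
where in the second formula the supports are at a positive distance.

A \emph{filter} is a non-zero vector $a=(a_0,\dots,a_p)$ with $\sum a_i=0$. It has \emph{order at least two} if also $\sum ia_i=0$. With $b_i=a_0+\dots+a_i$ we set, for a process $Z$,
\[
\Delta_aZ_j=\sum_{i=0}^pa_iZ_{(i+j)\Delta}=-\sum_{i=0}^{p-1}b_i\bigl(Z_{(i+j+1)\Delta}-Z_{(i+j)\Delta}\bigr).
\]
One has $\Var\Delta_aB^H_j=c_a(H)\Delta^{2H}$ with $c_a(H)=-\frac12\sum_{k,l}a_ka_l|k-l|^{2H}>0$. The quadratic $a$-variation of the fBm is
\[
V(a,n,\Delta,B^H)=\frac1n\sum_{j=1}^{n-p}\Bigl(\frac{(\Delta_aB^H_j)^2}{c_a(H)\Delta^{2H}}-1\Bigr).
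\]
Its law does not depend on $\Delta$.

\begin{theorem}[\cite{IL,Coe}]\label{th:fbm}
Let $H\in(0,1)$. For finitely many filters of order at least two, the variables $\sqrt n\,V(a,n,\Delta,B^H)$ converge jointly in law, together with their covariances, to $\mathcal N(0,\Sigma_H)$. The matrix $\Sigma_H$ depends on the filters and has a positive diagonal.
\end{theorem}

For a centered Gaussian variable $Z$, the Wick powers are the polynomials in $Z$ defined by $e^{tZ-t^2\Var Z/2}=\sum_q t^q\wick{Z^q}/q!$. We extend this notation linearly to polynomials. Joint cumulants are denoted by $\cum$, and $\lesssim$ is an inequality up to a constant factor.

\section{Stochastic differential equations with periodic drift}\label{sec:sde}

\subsection{The equation and its velocity}

From now on $H\in(0,1)\setminus\{\frac12\}$, $\sigma>0$, and $X$ solves \eqref{sde} under the following assumption.
\begin{itemize}
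\item[(P)] The functions $f$ and $f'=\partial_xf$ are continuous on $\R^2$, $f$ is periodic in each variable, and $f'\not\equiv0$.
\end{itemize}
Drifts that do not depend on time are allowed. Let $X^F$ be the solution with drift $f+F$.

\begin{proposition}\label{pr:v}
The limit $v(F)=\lim_{t\to\infty}\E X^F_t/t$ exists and does not depend on $x$. The function $v$ is infinitely differentiable, and $v'>0$.
\end{proposition}

We define
\[
\mu=v'(0),\qquad r=\inf\{q\ge2:v^{(q)}(0)\neq0\}\in\{2,3,\dots,\infty\},
\]
\[
H^*=\max(H,\tfrac12),\qquad K=\max\bigl(\tfrac12,\,1-r(1-H)\bigr).
\]
Note that $K=\frac12$ if $H\le\frac34$, and that $K<H$ if $H>\frac12$. Let $\ell_t=\log t$ if $r(2-2H)=1$, and $\ell_t=1$ otherwise.

\begin{proposition}\label{pr:D}
The limit $D=\lim_{t\to\infty}\Var(X_t-\mu\sigma B^H_t)/(t^{2K}\ell_t)$ exists, and $0<D<\infty$.
\end{proposition}

Both propositions are proved in Section~\ref{sec:mom}.

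\subsection{Limit theorems for the quadratic $a$-variation}

Let $\Delta\asymp n^\beta$ with $\beta>0$, and let all filters have order at least two. Put $\eps_\Delta=\Delta^{-2|H-K|}\ell_\Delta$ and
\[
s^2=D,\ \ \kappa_a=\frac{\mu^2\sigma^2c_a(H)}{Dc_a(\frac12)}\quad\text{if }H<\tfrac12;\qquad
s^2=\mu^2\sigma^2,\ \ \kappa_a=\frac{Dc_a(K)}{\mu^2\sigma^2c_a(H)}\quad\text{if }H>\tfrac12 .
\]
These constants are positive. The quadratic $a$-variation of the solution is
\[
V(a,n,\Delta,X)=\frac1n\sum_{j=1}^{n-p}\Bigl(\frac{(\Delta_aX_j)^2}{s^2c_a(H^*)\Delta^{2H^*}}-1\Bigr).
\]

\begin{theorem}\label{th:rough}
Let $H<\frac12$. There are numbers $m_n(a)=\kappa_a\eps_\Delta+O(\Delta^{-1}+n^{-1})$ such that, jointly for finitely many filters,
\[
\sqrt n\,\bigl(V(a,n,\Delta,X)-m_n(a)\bigr)\stackrel{(d)}{\to}\mathcal N(0,\Sigma_{1/2}).
\]
\end{theorem}

For $H>\frac12$ a further term appears. Fix an integer $Q\ge2/(1-H)$, and let $P$ be the Taylor polynomial of degree $Q$ at $0$ of $v'(F)^2/\mu^2-1$. Set
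\[
F_j=\frac{\sigma(B^H_{(j+1)\Delta}-B^H_{j\Delta})}{\Delta},\qquad S_n=\frac1n\sum_{j=1}^n\wick{P(F_j)}.
\]
Thus $F_j$ is the average force exerted by the noise between two observations. The variable $S_n$ does not depend on the filter.

\begin{theorem}\label{th:long}
Let $H>\frac12$. For every $\beta>0$,
\[
V(a,n,\Delta,X)=V(a,n,\Delta,B^H)+S_n+\kappa_a\eps_\Delta+o_{\PP}\bigl(n^{-1/2}+\eps_\Delta\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor}
The convergence $\sqrt n\,V(a,n,\Delta,X)\stackrel{(d)}{\to}\mathcal N(0,\Sigma_{H^*})$ holds if and only if
\begin{equation}\label{cond}
\beta>\frac1{4|H-K|}\qquad\text{and}\qquad\beta>\frac1{(r-1)(2-2H)}-1 .
\end{equation}
\end{corollary}

For $H\le\frac34$ the first condition implies the second. For $H>\frac34$ and $r=2$ the two bounds are those of \eqref{gist}. The proofs are given in Section~\ref{sec:proofs}.

\subsection{Auxiliary results: regeneration}\label{sec:reg}

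We rescale space by its period, and time by a large multiple of its period. This changes $\sigma$, multiplies $\Delta$ by a constant, and leaves the statements invariant. Since $f'\not\equiv0$, we may therefore assume that $f$ is $1$-periodic in both variables and that
\[
A^+-A^-\ge4,\qquad\text{where } A^+=\int_0^1\max_yf(t,y)\,dt,\quad A^-=\int_0^1\min_yf(t,y)\,dt .
\]
Put $M=\|f\|_\infty+\|f'\|_\infty$ and $\gamma=\sigma^2H(2H-1)$.

Let $\mathcal W=\{w\in C[0,1]:w(0)=0\}$, and let $\Phi(x,w)$ be the value at time $1$ of the solution of $y_t=x+\int_0^tf(s,y_s)ds+w(t)$. By Gronwall's lemma $\Phi$ is Lipschitz. Kolmogorov's criterion gives a compact set $\mathcal A\subset\mathcal W$ such that $\PP(g\in\mathcal A)\ge\frac12$ for every Gaussian element $g$ of $\mathcal W$ with $\E g(t)=Ft$, $|F|\le1$, and $\Var(g(t)-g(s))\le\sigma^2|t-s|^{2H}$.

\begin{lemma}\label{lem:min}
Let $c=A^-+\frac32$. There is a finite-dimensional space $\mathcal E\subset C_c^\infty(0,1)$ with the following property. For every non-degenerate Gaussian measure $\pi$ on $\mathcal E$ there is $\delta\in(0,\frac12)$ such that
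\[
\pi\{u:\Phi(x,g+u)-g(1)-c\in A\}\ge\delta|A|
\]
for all $x\in[0,1]$, all $g\in\mathcal A$ and all Borel sets $A\subset[0,2]$.
\end{lemma}

\begin{proof}
Fix $(x,g)$ and write $\Psi(u)=\Phi(x,g+u)-g(1)-c$. Choose a continuous path $y$ with $y_0=x$ and $\int_0^1f(s,y_s)ds>A^+-\frac14$. It is the solution driven by $w(t)=y_t-x-\int_0^tf(s,y_s)ds$. Modify $w$ on a final interval of length less than $1/(8M)$ so that $w(1)=g(1)$. Then $\Phi(x,w)>x+g(1)+A^+-\frac12$. Approximating $w-g$ uniformly, we find $u^+\in C_c^\infty(0,1)$ with $\Psi(u^+)>2$. In the same way we find $u^-$ with $\Psi(u^-)<0$.

By continuity and compactness there are $\rho>0$ and finitely many pairs $u^\pm$ such that, for each $(x,g)\in[0,1]\times\mathcal A$, one pair satisfies $\Psi(u^-+z)<0$ and $\Psi(u^++z)>2$ whenever $\|z\|_\infty\le\rho$. Let $\mathcal E$ be the span of these pairs.

For such $z$, the map $t\mapsto\Psi(u^-+t(u^+-u^-)+z)$ on $[0,1]$ is Lipschitz with a uniform constant $C$, and its range contains $[0,2]$. The preimage of $A$ thus has measure at least $|A|/C$. Integrate over $z$ in a complement of $u^+-u^-$ in $\mathcal E$, and use that the density of $\pi$ is bounded below on bounded sets.
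\end{proof}

\paragraph{Splitting the noise.}
Let $(e_i)$ be a basis of $\mathcal E$. Let $\pi$ be the law of the combination of the $e_i$ with independent $\mathcal N(0,\epsilon^2)$ coefficients. For independent $u_k\sim\pi$, $k\in\Z$, put $N_t=u_k(t-k)$ on $[k,k+1]$. With $\phi_i(s)=\int h(t)\dot e_i(t-s)dt$, Sobolev's inequality and \eqref{fbm} give
\[
\Var N(h)=\epsilon^2\sum_{i,k}\phi_i(k)^2\lesssim\epsilon^2\sum_i\int(1+z^2)z^2|\hat e_i(z)|^2|\hat h(z)|^2dz\lesssim\epsilon^2\Var B^H(h).
\]
Fix $\epsilon$ small. Then there is a continuous centered Gaussian process $G$, independent of $N$, such that $G+N$ has the law of $\sigma B^H$ and
\begin{equation}\label{G}
\tfrac12\sigma^2\Var B^H(h)\le\Var G(h)\le\sigma^2\Var B^H(h).
\end{equation}
The blocks $g_k=(G_{k+t}-G_k)_{t\in[0,1]}$ form a stationary sequence. Moreover $\Cov(G(h),G(h'))=\sigma^2\Cov(B^H(h),B^H(h'))$ if no interval $(k,k+1)$ meets both supports, or if $h'$ is constant on each such interval.

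Let $\eta,\eta'$ be independent and uniform on $(0,1)$. By Lemma~\ref{lem:min} there are measurable maps $Y=Y(x,g,\eta)$ and $\Gamma=\Gamma(x,g,\eta,\eta')$ such that, for each $(x,g)\in[0,1]\times\mathcal W$,
\[
\Gamma\sim\pi,\qquad\Phi(x,g+\Gamma)=g(1)+c+Y\ \text{ a.s.},\qquad Y=\eta/\delta\ \text{ if } g\in\mathcal A\text{ and }\eta<2\delta .
\]
Indeed, we first sample $Y$, splitting off the uniform part of its law when $g\in\mathcal A$. We then sample $\Gamma$ from its conditional law given $Y$.

Our basic variables are now $G$ and independent copies $(\eta_k,\eta_k')_{k\in\Z}$, which we regard as functions of independent standard normal variables. Under $\PP_F$ the process $G_t$ has mean $Ft$, and nothing else changes. Norms and cumulants are taken under $\PP_F$, and all constants are uniform in $|F|<1$. We write $\chi_q(\xi)=\partial_F^q\E_F\xi$.

A \emph{window} is a bounded interval $I$ with integer endpoints. A variable is \emph{$I$-measurable} if it is a function of the $(g_k,\eta_k,\eta_k')$ with $[k,k+1]\subset I$. Set
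\[
\mathcal T(k_1,\dots,k_q)=\sum_{\text{trees on }\{1,\dots,q\}}\ \prod_{\text{edges }ij}(1+|k_i-k_j|)^{2H-2}.
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:gauss}
Let all windows have length at most $m$, where $m\ge1$.
\begin{enumerate}[(a)]
\item For $\psi\in C^1(I)$ there is $Z_I(\psi)$ in the closed span of the centered variables $G(h)$, $\operatorname{supp}h\subset I$, with $\Cov(Z_I(\psi),G(h))=\int h\psi$ for these $h$. It satisfies
\[
\|Z_I(\psi)\|_2\lesssim m^{1-H}(\|\psi\|_\infty+m\|\psi'\|_\infty).
\]
Put $Z_I=Z_I(1)$. If $\xi\in L^2$ is $I$-measurable, then $F\mapsto\E_F\xi$ is entire and
\[
\chi_q(\xi)=\E_F[\xi\,\wick{Z_I^q}],\qquad|\chi_q(\xi)|\le\sqrt{q!}\,(Cm^{1-H})^q\|\xi\|_2 .
\]
\item Let $\xi$ be $I$-measurable and $\xi'$ be $J$-measurable. If $d\ge4m$ is the distance between some point of $I$ and some point of $J$, then
\[
\Bigl|\Cov(\xi,\xi')-\sum_{q=1}^Q\frac{(\gamma d^{2H-2})^q}{q!}\chi_q(\xi)\chi_q(\xi')\Bigr|\lesssim(m/d)^{3-2H}\|\xi\|_2\|\xi'\|_2 .
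\]
\item If $q\ge2$, $\xi_i$ is $I_i$-measurable and $k_i\in I_i$, then
\[
|\cum(\xi_1,\dots,\xi_q)|\le C_q\,m^{2q}\,\mathcal T(k_1,\dots,k_q)\prod_i\|\xi_i\|_{2q}.
\]
\end{enumerate}
\end{lemma}

Consider variables attached to integers whose joint cumulants are bounded by $C_q\mathcal T$ for all $q\ge2$. Let $S$ be a sum of them over an interval of length $m$, each integer being used a bounded number of times. Summing each tree from its leaves bounds the $q$-th cumulant of $S$ by a constant times $m^{1+(q-1)(2H^*-1)}\le m^{qH^*}$. Hence
\begin{equation}\label{mom}
\|S-\E_FS\|_q\le C_q\,m^{H^*}\qquad\text{for all }q.
\end{equation}

Call $k$ a \emph{renewal} if $g_k\in\mathcal A$ and $\eta_k<2\delta$. This event has probability at least $\delta$. Applying Lemma~\ref{lem:gauss}(c) and \eqref{mom} to the indicators of these events, we get
\begin{equation}\label{ren}
\PP_F(\text{no renewal among $m$ given consecutive integers})\le C_q\,m^{-q}\qquad\text{for all }q.
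\end{equation}

\paragraph{The stationary solution.}
Denote the fractional part by $\{\cdot\}$, and consider the recursion
\[
Y_k=Y(\theta_k,g_k,\eta_k),\qquad u_k=\Gamma(\theta_k,g_k,\eta_k,\eta_k'),\qquad\theta_{k+1}=\{g_k(1)+c+Y_k\}.
\]
At a renewal $\theta_{k+1}$ does not depend on $\theta_k$. Starting from the last renewal before $k$ therefore defines a stationary solution of the recursion on $\Z$.

Given $G$ and $(\eta_j,\eta'_j)_{j<k}$, the variable $u_k$ has law $\pi$. So the $u_k$ are independent of each other and of $G$. With $N$ built from them, $B=G+N$ has the law of $\sigma B^H_t+Ft$. The solution $\bar X$ of $d\bar X=f(t,\bar X)dt+dB$ with $\bar X_0=\theta_0$ satisfies
\begin{equation}\label{incr}
\{\bar X_k\}=\theta_k,\qquad\bar X_{k+1}-\bar X_k=g_k(1)+c+Y_k-\theta_k .
\end{equation}

Starting the recursion from $\{x\}$ at time $0$ produces instead a copy of $X^F$ and of its driving path. Let $\tau\ge0$ be the first renewal. After time $\tau+1$ this pair has the same increments as $(\bar X,B)$. At integer times the two driving paths agree, and $|X^F_k-\bar X_k|\le|x|+1+2M(\tau+1)$. By \eqref{ren}, $\tau$ has all moments. Our statistics involve only increments after time $\Delta\to\infty$. It is thus enough to prove all results for $\bar X$, which we call $X$ from now on.

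An \emph{observable at $k$} is a variable $\xi=\varphi(\theta_k,g_k+u_k)$, where $\varphi$ is Borel and $|\varphi(x,w)|\le C(1+\|w\|_\infty)$. Increments of $X$ and of $B$ within $[k,k+1]$ are examples. Write $\xi=\sum_{m\ge1}\xi^{(m)}$, where $\xi^{(m)}$ is $\xi$ times the indicator that the last renewal before $k$ is $k-m$. Then $\xi^{(m)}$ is $[k-m,k+1]$-measurable. By \eqref{ren}, all its moments decay faster than any power of $m$.

\begin{lemma}\label{lem:obs}
For an observable $\xi$, the function $F\mapsto\E_F\xi$ is smooth on $(-1,1)$, with bounded derivatives $\chi_q(\xi)=\sum_m\chi_q(\xi^{(m)})$. For observables $\xi_i$ at $k_i$,
\begin{equation}\label{tree}
|\cum(\xi_1,\dots,\xi_q)|\le C_q\,\mathcal T(k_1,\dots,k_q),\qquad q\ge2 .
\end{equation}
If $d=|k_1-k_2|\ge1$, then
\begin{equation}\label{cov}
\Cov(\xi_1,\xi_2)=\sum_{q=1}^Q\frac{(\gamma d^{2H-2})^q}{q!}\chi_q(\xi_1)\chi_q(\xi_2)+O(d^{2H-3}).
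\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:gauss} to the pieces $\xi_i^{(m_i)}$, with $m=1+\max m_i$. The losses are polynomial in $m$, so all series converge uniformly in $F$. In \eqref{cov}, the pieces with $4m>d$ contribute less than any negative power of $d$ to either side.
\end{proof}

\subsection{Auxiliary results: first and second moments}\label{sec:mom}

\begin{proof}[Proof of Proposition~\ref{pr:v}]
The coupling above gives $v(F)=\E_F(X_1-X_0)$ for $|F|<1$, and this is smooth by Lemma~\ref{lem:obs}.

For positivity, realize all $X^F$ with the driving paths $G_t+N_t+Ft$, where $G$ and $N$ are centered and independent. For an integer $T$,
\[
\partial_FX^F_T=\int_0^TJ_t\,dt,\qquad J_t=\exp\int_t^Tf'(s,X^F_s)\,ds .
\]
For $0\le k<T$ we have $J_{k+1}=\phi'(X^F_{k+1})$, where $\phi$ is the flow from time $k+1$ to time $T$. Since $\phi(y+1)=\phi(y)+1$, the function $\phi'$ is positive and periodic with mean one.

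Condition on $G$ and on the $u_j$ with $j\ne k$. This fixes $\phi$ and $X^F_k$. By Lemma~\ref{lem:min}, the conditional mean of $J_{k+1}$ is at least $2\delta$ when the $k$-th block of $G_t+Ft$ lies in $\mathcal A$. Thus $\E J_{k+1}\ge\delta$. As $J_t\ge e^{-M}J_{k+1}$ on $[k,k+1]$, we get $\E\,\partial_FX^F_T\ge\delta e^{-M}T$. Integrating in $F$ and letting $T\to\infty$ gives $v'\ge\delta e^{-M}$ on $(-1,1)$.

For other values of $F$, add a constant to $f$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $a$ be any filter and put $R=X-v'(F)B$. As $\Delta\to\infty$, uniformly in $j\ge0$ and $|F|\le\Delta^{H-1}$,
\[
\Cov(\Delta_aR_j,\Delta_aB_j)=O(\Delta^{2H^*-1}),\qquad\Var\Delta_aR_j=O(\Delta^{2K}\ell_\Delta).
\]
For $F=0$ there is $D>0$ such that $\Var\Delta_aR_j\sim Dc_a(K)\Delta^{2K}\ell_\Delta$, uniformly in $j$. If $H<\frac12$, the difference of these two quantities is $O(1)$.
\end{lemma}

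The choice $a=(-1,1)$, $j=0$ gives Proposition~\ref{pr:D}.

\begin{proof}
\emph{Step 1: reduction to integer times.} Let $\rho_k=R_{k+1}-R_k$. At the given $F$ we have $\chi_1(\rho_k)=0$, and $\chi_q(\rho_k)=v^{(q)}(F)$ for $q\ge2$.

Round the observation times down to integers. This changes $\Delta_aR_j$ and $\Delta_aB_j$ by $p+1$ observables. By \eqref{tree}, it changes their variances and covariance by $O(\Delta^{2H^*-1})$. The rounded increments are $\sum h_k\rho_k$ and $\sum h_k(B_{k+1}-B_k)$, where
\[
h_k=-b_i\quad\text{for }\lfloor(j+i)\Delta\rfloor\le k<\lfloor(j+i+1)\Delta\rfloor,\quad 0\le i<p,
\]
and $h_k=0$ otherwise. Put $W(l)=\sum_kh_kh_{k+l}$. Then $W(l)=0$ for $|l|>p\Delta+1$, and
\[
W(l)=\Delta\,\Lambda(l/\Delta)+O(1),\qquad|W(l)-W(0)|\lesssim|l|\wedge\Delta .
\]
Here $\Lambda$ is the autocorrelation function of $\sum b_i1_{[i,i+1)}$. It satisfies $\Lambda(0)=c_a(\frac12)$ and, if $K>\frac12$,
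\[
K(2K-1)\int\Lambda(t)|t|^{2K-2}dt=c_a(K).
\]

\emph{Step 2: the covariance.} Let $o_l=\Cov(\rho_0,B_{l+1}-B_l)$. Every term of the sum in \eqref{cov} vanishes, so $o_l=O(|l|^{2H-3})$. We claim that $\sum_lo_l=0$.

Let $L$ be a large integer, $m\le L/2$ and $I=[-m,1]$. The centered conditional expectation of $B_L-B_{-L}=G_L-G_{-L}$ given the $I$-measurable variables is $Z_I(\psi_L)$, where
\[
\psi_L(t)=\sigma^2H\bigl((L+t)^{2H-1}+(L-t)^{2H-1}\bigr).
\]
By Lemma~\ref{lem:gauss}(a), $\|Z_I(\psi_L)-\psi_L(0)Z_I\|_2\lesssim m^2L^{2H-2}$. Sum over the pieces $\rho_0^{(m)}$, noting that those with $m>L/2$ are negligible. We obtain
\[
\Cov(\rho_0,B_L-B_{-L})=\psi_L(0)\chi_1(\rho_0)+O(L^{2H-2})\to0 ,
\]
which is the claim. Consequently
\[
\sum_lo_lW(l)=\sum_lo_l\bigl(W(l)-W(0)\bigr)=O(\Delta^{2H^*-1}).
\]

\emph{Step 3: the variance.} It equals $\sum_le(l)W(l)$, where by \eqref{cov}
\[
e(l)=\Cov(\rho_0,\rho_l)=\sum_{q=2}^Q\frac{\gamma^q}{q!}v^{(q)}(F)^2|l|^{q(2H-2)}+O(|l|^{2H-3}).
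\]
Let $r'=\min(r,Q+1)$. Then $|v^{(q)}(F)|\lesssim|F|^{r'-q}$ for $2\le q\le r'$. Also $F^2\lesssim|l|^{2H-2}$ for $1\le|l|\le p\Delta+1$. In this range, therefore, $|e(l)|\lesssim|l|^{r'(2H-2)}+|l|^{2H-3}$. This proves the uniform bound.

Now let $F=0$. If $r(2-2H)\le1$, then $e(l)\sim e_*|l|^{2K-2}$ with $e_*=\gamma^rv^{(r)}(0)^2/r!>0$. The asymptotics follow from Step 1, with $D=e_*/(K(2K-1))$ if $K>\frac12$ and $D=2e_*$ if $K=\frac12$.

If $r(2-2H)>1$, then $e$ is summable and the variance is $Dc_a(\frac12)\Delta+o(\Delta)$, with $D=\sum_le(l)$. For $H<\frac12$ we even have $\sum|l\,e(l)|<\infty$, so the error is $O(1)$.

\emph{Step 4: positivity in the summable case.} Here $D=\lim\Var(R_T-R_0)/T$ along the integers. Condition on $G$, on the set of renewals, on the $\eta_k$ at all other integers, and on the fractional parts $\{Y_k\}$ at the renewals. This determines all $\theta_k$, the $Y_k$ at non-renewals, and $B$ at integer times.

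At the renewals the $Y_k$ are uniform on $[0,2]$, so their integer parts remain independent fair bits. By \eqref{incr}, the conditional variance of $R_T-R_0$ is a quarter of the number of renewals in $[0,T)$. Hence $D\ge\delta/4$.
\end{proof}

Since $\E_F(X_t-X_0)=v(F)t+O(1)$, a filter of order at least two has $\E_F\Delta_aX_j=O(1)$. For such filters and $|F|\le\Delta^{H-1}$, Lemma~\ref{lem:var} gives
\begin{equation}\label{second}
\E_F(\Delta_aX_j)^2=v'(F)^2\sigma^2c_a(H)\Delta^{2H}+\Var\Delta_aR_j+O(\Delta^{2H^*-1}).
\end{equation}

\subsection{Proofs of the limit theorems}\label{sec:proofs}

In this section $F=0$ unless another value is indicated.

\begin{proof}[Proof of Theorem~\ref{th:rough}]
Take $m_n(a)=\E V(a,n,\Delta,X)$. Its expansion follows from \eqref{second} and Lemma~\ref{lem:var}.

Let $\zeta_j$ be the centered increment $X_{(j+1)\Delta}-X_{j\Delta}$ divided by $\sqrt{D\Delta}$. Each increment is a sum of at most $\Delta+2$ observables, and each unit interval is used by at most two increments. Since $(1+|k|)^{2H-2}$ is summable, \eqref{tree} yields
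\begin{equation}\label{sumcum}
\sup_{j_1}\sum_{j_2,\dots,j_q}|\cum(\zeta_{j_1},\dots,\zeta_{j_q})|\le C_q\,\Delta^{1-q/2},\qquad q\ge2 .
\end{equation}
It also yields
\[
\sum_{k\ne j}|\Cov(\zeta_j,\zeta_k)|\lesssim\Delta^{-1}\sum_l(1+|l|)^{2H-2}(1+|l|\wedge\Delta)\lesssim\Delta^{2H-1}.
\]
By Lemma~\ref{lem:var}, $\Var\zeta_j\to1$ uniformly in $j$. So the covariance matrix $\mathsf C$ of $(\zeta_j)$ differs from the identity by $o(1)$ in operator norm.

Consider a linear combination of the variables $\sqrt n(V-m_n)$. The terms linear in $\zeta$ come from the means $\E\Delta_aX_j=O(1)$, and their total variance is $O(\Delta^{-1})$. What remains is
\[
n^{-1/2}\sum_{j,k}\mathsf A_{jk}(\zeta_j\zeta_k-\E\zeta_j\zeta_k),
\]
where $\mathsf A$ is symmetric, with bounded entries and bounded bandwidth. Its variance is
\[
\tfrac2n\operatorname{tr}(\mathsf{ACAC})+O(\Delta^{-1})=\tfrac2n\operatorname{tr}\mathsf A^2+o(1).
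\]
The quantity $\frac2n\operatorname{tr}\mathsf A^2$ is the variance of the same combination for a Brownian motion, and it converges by Theorem~\ref{th:fbm}.

For $q\ge3$ we use the Leonov--Shiryaev formula \cite[Chapter 3]{PT}. It expresses $\cum(\zeta_{j_1}\zeta_{k_1},\dots,\zeta_{j_q}\zeta_{k_q})$ as a sum of products of cumulants of the $\zeta$'s. The sum is over the partitions of the $2q$ indices whose classes are connected by the pairs $(j_i,k_i)$. Singletons contribute zero.

Given such a partition, choose pairs forming a spanning tree of the classes, and bound the other factors $\mathsf A_{j_ik_i}$ by a constant. Summing from the leaves with \eqref{sumcum} gives $O(n)$. The $q$-th cumulant of our variable is thus $O(n^{1-q/2})$, and the method of moments concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:long}]
We apply Lemma~\ref{lem:gauss}(b) a second time, now to windows of length comparable to $\Delta$. Put
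\[
\Xi_j=\frac{(\Delta_aX_j)^2-\mu^2(\Delta_aB_j)^2}{\mu^2\sigma^2c_a(H)\Delta^{2H}}-\wick{P(F_j)},\qquad F_j=\frac{B_{(j+1)\Delta}-B_{j\Delta}}\Delta .
\]
Then
\[
V(a,n,\Delta,X)-V(a,n,\Delta,B^H)-S_n=\frac1n\sum_{j=1}^{n-p}\Xi_j+O_\PP(n^{-1}).
\]
By \eqref{second}, $\E\Xi_j=(\kappa_a+o(1))\eps_\Delta$ uniformly in $j$. It remains to show that the average has variance $o(n^{-1}+\eps_\Delta^2)$.

\emph{Step 1: size and localization.} The numerator in $\Xi_j$ equals $\Delta_aR_j(\Delta_aR_j+2\mu\Delta_aB_j)$. Lemma~\ref{lem:var} gives $\|\Delta_aR_j\|_2=o(\Delta^H)$, and \eqref{mom} gives $\|\Delta_aR_j\|_8\lesssim\Delta^H$. So $\|\Delta_aR_j\|_4=o(\Delta^H)$. Since $P(0)=0$ and $\Var F_j\to0$, we get
\[
\omega_n:=\max_j\|\Xi_j\|_2\to0 .
\]
Let $\tilde\Xi_j$ be $\Xi_j$ times the indicator that $[\lfloor(j-1)\Delta\rfloor,\lfloor j\Delta\rfloor)$ contains a renewal. It is measurable for a window of length at most $(p+3)\Delta$ that contains $j\Delta$. By \eqref{ren}, the $L^2(\PP_F)$ norm of $\Xi_j-\tilde\Xi_j$ is smaller than any negative power of $\Delta$, hence of $n$, uniformly in $|F|<1$.

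\emph{Step 2: response to a constant force.} Keep the polynomial $\wick{P(\cdot)}$ fixed and vary $F$. Then $\E_F\wick{P(F_j)}=P(F)$, while the law of $\Delta_aB_j$ does not change. For $|F|\le\Delta^{H-1}$, \eqref{second} gives
\[
\E_F\tilde\Xi_j=\frac{v'(F)^2}{\mu^2}-1-P(F)+O(\eps_\Delta)=O(\eps_\Delta),
\]
because $|F|^{Q+1}\le\Delta^{-2}$.

So the function $\phi_j(t)=\E_{t\Delta^{H-1}}\tilde\Xi_j$ is $O(\eps_\Delta)$ on $[-1,1]$. By Lemma~\ref{lem:gauss}(a), its Taylor coefficients at $0$ are at most $C^q\omega_n/\sqrt{q!}$. Each of its derivatives is therefore bounded on $[-1,1]$, uniformly in $j$ and $n$. We use the interpolation inequality
\[
\|\phi^{(q)}\|_\infty\lesssim\|\phi\|_\infty+\|\phi\|_\infty^{1-q/L}\|\phi^{(L)}\|_\infty^{q/L}
\]
with $L$ large. For every $\vartheta\in(0,1)$ it yields
\[
|\chi_q(\tilde\Xi_j)|\le C_\vartheta\,\Delta^{q(1-H)}\eps_\Delta^{1-\vartheta},\qquad1\le q\le Q .
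\]

\emph{Step 3: conclusion.} For $l=|j-k|\ge4(p+3)$, Lemma~\ref{lem:gauss}(b) with $d=l\Delta$ gives
\[
|\Cov(\tilde\Xi_j,\tilde\Xi_k)|\lesssim\eps_\Delta^{2-2\vartheta}l^{2H-2}+\omega_n^2\,l^{2H-3}.
\]
For smaller $l$ the covariance is at most $\omega_n^2$. Hence
\[
\Var\Bigl(\frac1n\sum_j\tilde\Xi_j\Bigr)\lesssim\eps_\Delta^{2-2\vartheta}n^{2H-2}+\frac{\omega_n^2}n .
\]
Since $\eps_\Delta\gtrsim n^{-\beta}$, a small $\vartheta$ makes this $o(\eps_\Delta^2+n^{-1})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first condition in \eqref{cond} is equivalent to $\sqrt n\,\eps_\Delta\to0$. For $H<\frac12$ the second condition always holds, and the claim follows from Theorem~\ref{th:rough}.

Let $H>\frac12$ and $\lambda=(r-1)(2-2H)$. If $r-1>Q$, then $S_n=0$ and $\lambda>1$. Otherwise the lowest term of $P$ has degree $r-1$. Since $\Cov(F_j,F_k)\asymp(\Delta(1+|j-k|))^{2H-2}$, orthogonality of the Wick powers gives
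\[
n\Var S_n\asymp\Delta^{-\lambda}\sum_{l=1}^nl^{-\lambda}.
\]
In both cases $n\Var S_n\to0$ if and only if $(1+\beta)\lambda>1$, which is the second condition. Sufficiency now follows from Theorems~\ref{th:fbm} and~\ref{th:long}.

Conversely, suppose that the CLT holds. Recall that a tight sequence of Gaussian polynomials of bounded degree is bounded in every $L^q$ \cite[Chapter 6]{Jan}. If $\sqrt n\,\eps_\Delta\to\infty$, Theorem~\ref{th:long} gives $S_n/\eps_\Delta\to-\kappa_a$ in probability. This contradicts $\E S_n=0$.

Otherwise $\sqrt n\,\eps_\Delta$ is bounded. Then $\sqrt n\,(V(a,n,\Delta,B^H)+S_n+\kappa_a\eps_\Delta)$ converges to $\mathcal N(0,\Sigma_H)$, with its moments. The mean shows that $\sqrt n\,\eps_\Delta\to0$. Because the filter has order at least two,
\[
|\Cov(\Delta^{-H}\Delta_aB^H_j,F_k)|\lesssim\Delta^{H-1}(1+|j-k|)^{2H-3}.
\]
Hence $n\Cov(V(a,n,\Delta,B^H),S_n)=O(\Delta^{2H-2})$, and the variance shows that $n\Var S_n\to0$.
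\end{proof}

\section{Estimation of the Hurst parameter}\label{sec:est}

Fix a filter $a$ of order at least two. Let $a^{(k)}$ have the entry $a_i$ at position $ki$ and zeros elsewhere, so that $c_{a^{(k)}}(H)=k^{2H}c_a(H)$. Put
\[
U_k=\frac1n\sum_{j=1}^{n-kp}(\Delta_{a^{(k)}}X_j)^2,\qquad\hat H=\frac12\log_2\frac{U_2}{U_1}.
\]
This is the estimator simulated in \cite{GIST}.

\begin{theorem}\label{th:est}
For every $\beta>0$,
\[
\hat H=\max(H,\tfrac12)+\frac{\mathsf N_n}{\sqrt n}-\Bigl(\frac{1-4^{-|H-K|}}{2\log2}\,\kappa_a+o_\PP(1)\Bigr)\eps_\Delta,
\]
where $\mathsf N_n$ converges in law to a centered normal variable. In particular $\hat H\to\max(H,\frac12)$ in probability. The sequence $\sqrt n\,(\hat H-\max(H,\frac12))$ has a centered normal limit if and only if $\beta>1/(4|H-K|)$.
\end{theorem}

\begin{proof}
Let $V_k=V(a^{(k)},n,\Delta,X)$. Then
\begin{equation}\label{UV}
U_k=s^2c_a(H^*)(k\Delta)^{2H^*}(1+V_k-kp/n).
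\end{equation}
By Theorems~\ref{th:rough} and~\ref{th:long}, $V_k\to0$ in probability. The mean value theorem gives
\[
\hat H-H^*=\frac{1+o_\PP(1)}{2\log2}\,(V_2-V_1-p/n).
\]
Insert the expansions of those theorems. The term $S_n$ cancels, and $\kappa_{a^{(2)}}=4^{-|H-K|}\kappa_a$.
\end{proof}

For $H<\frac12$ the true index is still present in the bias, because $\mu>0$. A third scale removes the Brownian term, as is done for mixed fBm in \cite{DMS}. Define
\[
\tilde H=\frac12\log_2\Bigl|\frac{U_4-2U_2}{U_2-2U_1}\Bigr| .
\]

\begin{theorem}
If $H>\frac12$, then $\tilde H\to H$ in probability for every $\beta>0$. If $H<\frac12$ and $\beta<1/(2-4H)$, then
\[
\tilde H-H=O_\PP\bigl(\Delta^{-2H}+n^{-1/2}\Delta^{1-2H}\bigr),
\]
and this bound tends to zero. If in addition $\beta>\frac12$, then $\sqrt n\,\Delta^{2H-1}(\tilde H-H)$ has a centered normal limit.
\end{theorem}

\begin{proof}
For $H>\frac12$, use \eqref{UV} and $4^H\ne2$. For $H<\frac12$, \eqref{UV} and Theorem~\ref{th:rough} give, for $k=1,2$,
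\[
\frac{U_{2k}-2U_k}{\Delta^{2H}}=\mu^2\sigma^2c_a(H)(4^H-2)k^{2H}+n^{-1/2}\Delta^{1-2H}\mathsf N_{n,k}+O(\Delta^{-2H}).
\]
Here $(\mathsf N_{n,1},\mathsf N_{n,2})$ has a centered normal limit. The leading terms are non-zero and have ratio $4^H$. The last term is $o(n^{-1/2}\Delta^{1-2H})$ when $\beta>\frac12$. The delta method gives both claims.
\end{proof}

\begin{remark}
The order of the filter matters for every $H$. If $\sum ia_i\ne0$ and $v(0)\ne0$, then \eqref{mom} shows that $\Delta_aX_j/\Delta\to v(0)\sum ia_i$ in $L^2$, uniformly in $j$. In that case $\hat H\to1$.
\end{remark}

\section{An example}\label{sec:ex}

Let $f(t,x)=F_0+\sin(x+t)$. The equation simulated in \cite{GIST} is the case $F_0=0$. For $H\le\frac34$ the thresholds do not depend on $F_0$ or $\sigma$. If $H=0.3$, then $\hat H\to\frac12$, the CLT around $\frac12$ holds exactly for $\beta>\frac54$, and $\tilde H\to0.3$ for $\beta<\frac54$. If $H=0.7$, then $\hat H$ is always consistent, and its CLT again holds exactly for $\beta>\frac54$.

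For $H>\frac34$ the thresholds depend on $r$. We do not determine $r$ for $F_0=0$, but we show that both $r=2$ and $r>2$ occur in this family. The process $Z_t=X_t+t$ solves $dZ=(y+\sin Z)dt+\sigma dB^H$ with $y=1+F_0$. Its velocity $w(y)$ is odd, so $r\ge3$ when $F_0=-1$. Since also $|w(y)-y|\le1$, the identity $w''\equiv0$ would force $w(y)=y$.

Take $y=\frac12$ and $z_0=3\pi/2$, where the drift is negative. Let $\nu_k\ge0$ be the least integer such that the solution started from $z_0$ at time $k$ is at most $z_0+2\pi\nu_k$ at time $k+1$. The flow preserves order and commutes with translation by $2\pi$, and the $\nu_k$ have the same law. Hence $w(\frac12)\le2\pi\E\nu_0$. By dominated convergence this tends to $0$ as $\sigma\to0$. For small $\sigma$, therefore, $w''\not\equiv0$, and $r=2$ on a non-empty open set of values $F_0$.

\section{Appendix: Proof of Lemma~\ref{lem:gauss}}

Let $\mathcal G_I$ be the centered Gaussian space spanned by the increments of $G$ in $I$ and by the normal variables that generate $\eta_k,\eta'_k$ for $[k,k+1]\subset I$. Its covariance structure does not depend on $F$. We use chaos expansions and the diagram formula as in \cite{Jan,PT}.

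\medskip
(a) For $h$ supported in $I$ we claim that
\begin{equation}\label{dual}
\Bigl|\int h\psi\Bigr|\lesssim m^{1-H}(\|\psi\|_\infty+m\|\psi'\|_\infty)\,(\Var G(h))^{1/2}.
\end{equation}
By \eqref{G} we may replace $G$ by $B^H$, and by scaling we may take $I=[0,1]$ and $m=1$. Extend $\psi$ to a Lipschitz function supported in $[-1,2]$. Since $|2H-1|<1$,
\[
\int|\hat\psi(z)|^2|z|^{2H-1}dz\lesssim(\|\psi\|_\infty+\|\psi'\|_\infty)^2 .
\]
Parseval's identity, the Cauchy--Schwarz inequality and \eqref{fbm} give \eqref{dual}.

The Riesz theorem now provides $Z_I(\psi)$. On $I$-measurable events, $\PP_{F+t}$ has density $\exp(tZ_I-t^2\|Z_I\|_2^2/2)$ with respect to $\PP_F$. Expanding this density in Wick powers proves the remaining assertions.

\medskip
(b) Let $\mathcal C$ be the cross-covariance operator of $\mathcal G_I$ and $\mathcal G_J$. Only $G$ contributes to it, through the kernel $\gamma|t-s|^{2H-2}$. On $I\times J$ we have $\bigl||t-s|-d\bigr|\le2m\le d/2$. Apply \eqref{dual} in each variable, first to this kernel and then to its difference from $\gamma d^{2H-2}$. In operator norm this gives
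\begin{equation}\label{op}
\|\mathcal C\|\lesssim(m/d)^{2-2H},\qquad\|\mathcal C-\gamma d^{2H-2}Z_I\otimes Z_J\|\lesssim(m/d)^{3-2H}.
\end{equation}
If $\phi_q$ and $\phi'_q$ are the chaos kernels of $\xi$ and $\xi'$, then
\[
\Cov(\xi,\xi')=\sum_{q\ge1}q!\,\langle\phi_q,\mathcal C^{\otimes q}\phi'_q\rangle .
\]
As $\|\mathcal C\|\le1$, the terms with $q>Q$ add up to at most $\|\mathcal C\|^{Q+1}\|\xi\|_2\|\xi'\|_2$. This is within the stated error, since $Q(2-2H)\ge4$. In the other terms, replace $\mathcal C$ by the rank-one operator in \eqref{op} and use $q!\langle\phi_q,Z_I^{\otimes q}\rangle=\chi_q(\xi)$.

\medskip
(c) Fix a large $A=A(q)\ge4$ and start with $m'=m$. As long as two windows are at distance less than $Am'$, replace them by their convex hull, and replace $m'$ by $(A+2)m'$. After fewer than $q$ steps we have windows $J_1,\dots,J_L$ of length at most $m'\le C_qm$, at mutual distances at least $Am'$.

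Choose one of the $k_i$ in each $J_u$, and call it $k(u)$. By \eqref{op}, the cross-covariances satisfy, for $A$ large,
\[
\|\mathcal C_{uw}\|\le\varrho_{uw}:=C\bigl(m'/|k(u)-k(w)|\bigr)^{2-2H}\le\frac1{4q}.
\]
By density in $L^{2q}$ we may assume that the $\xi_i$ are polynomials with $\|\xi_i\|_{2q}=1$. Replace each $\mathcal C_{uw}$ by $t_{uw}\mathcal C_{uw}$, with $t_{uw}=t_{wu}\in[0,1]$. By diagonal dominance this is still a covariance. The joint moments and the cumulant become polynomials in $t$.

Each joint moment has the form $\E\prod_u\Psi_u$, where $\Psi_u$ is $J_u$-measurable and $\|\Psi_u\|_2\le1$. Consider the coefficient of $\prod_{u<w}t_{uw}^{n_{uw}}$, and put $n_u=\sum_wn_{uw}$. By the diagram formula it equals $\prod_un_u!/\prod_{u<w}n_{uw}!$ times a contraction of the $n_u$-th chaos kernels of the $\Psi_u$. These kernels have norms at most $(n_u!)^{-1/2}$, and none is contracted with itself. By the Cauchy--Schwarz inequality, the coefficient is at most
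\[
\prod_u\Bigl(\frac{n_u!}{\prod_wn_{uw}!}\Bigr)^{1/2}\prod_{u<w}\varrho_{uw}^{n_{uw}}\le\prod_{u<w}(q\varrho_{uw})^{n_{uw}}
\]
in absolute value. So the moments, and with them the cumulant, are bounded by $C_q$ on the complex polydisc $|t_{uw}|\le1/(2q\varrho_{uw})$. By Cauchy's estimates, the coefficients of the cumulant are bounded by $C_q\prod(2q\varrho_{uw})^{n_{uw}}$.

The cumulant vanishes, by independence, whenever the graph $\{uw:t_{uw}\ne0\}$ on $\{1,\dots,L\}$ is disconnected. Hence only monomials with a connected graph occur. Evaluating at $t\equiv1$ and using $2q\varrho_{uw}\le\frac12$, we obtain
\[
|\cum(\xi_1,\dots,\xi_q)|\le C_q\sum_{\text{trees on }\{1,\dots,L\}}\ \prod_{\text{edges }uw}\varrho_{uw}.
\]
Finally, $\varrho_{uw}\lesssim m^2(1+|k(u)-k(w)|)^{2H-2}$, and $1\lesssim m^2(1+|k_i-k(u)|)^{2H-2}$ for $k_i\in J_u$. Joining each remaining $k_i$ to the representative of its window extends every tree to a tree on $\{1,\dots,q\}$. This proves (c). \qed

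\end{document}
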